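# When Is a Larger Safety Penalty Safer? Monotone Decoders Reduce to Reranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety constraint can be imposed at inference time by giving an existing decoder the augmented reward $r-\lambda c$ and calibrating $\lambda$. Calibration relies on the expected cost falling as $\lambda$ grows. This holds for the Gibbs policy and for Best-of-$N$, and we ask which other decoders share it. We consider randomized decoders that read their score through $Q$ adaptive linear queries, a class that contains value-guided token sampling, beam search and tree search. Suppose only that, for every reward and cost, a very large penalty is no less safe than no penalty. We prove that all output laws of the decoder are then within total variation $\delta$ of selections from $\tilde O(Q/\delta^3)$ samples of one score-independent distribution. For monotone search over prefix values the reduction is exact: the output for any score is a selection from the tree grown for any other score. Both results extend to approximate monotonicity, with sharp dependence on the violation. As a consequence, every decoder in the class with polynomially many queries that matches token-level guidance on additive rewards can be turned from almost perfectly safe to almost perfectly unsafe by raising its safety penalty.

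## 1 Introduction

Safe RLHF (Dai et al., 2024) treats alignment as constrained optimization: a reward $r$ is maximized subject to a budget on the expected value of a cost $c$. Lagrangian Reward Augmentation, or LARA (Chittepu et al., 2026), moves this problem to decoding time. It calibrates one multiplier $\lambda$ and passes $r-\lambda c$ to an unmodified decoder. Its authors show that the expected cost of the Gibbs policy is nonincreasing in $\lambda$. This is why binary search works, and why it is conservative to deploy a multiplier above the estimated one.

Token-level decoders, however, do not sample from the Gibbs policy (Rashid et al., 2024), and Chittepu et al. present LARA as a heuristic for them. These decoders matter because feedback on prefixes can be exponentially more efficient than sampling complete responses (Botta et al., 2025). It would be useful to have one that keeps this advantage and is still monotone in $\lambda$. Monotonicity looks like a mild requirement, since it asks for neither the Gibbs law nor any kind of optimality.

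We show that, for decoders that access the score linearly, monotonicity removes the advantage of guided search. Whatever a monotone decoder achieves by using the score to decide where to look, it could achieve by generating candidates without the score and reranking them.

We make three contributions. First, we reduce every approximately monotone decoder with $Q$ linear queries to Best-of-$N$, with $N$ nearly linear in $Q$ and independent of the size of the response space. Second, for monotone search over prefix values, we give an exact reduction that uses the decoder's own tree. Third, we show that token-level guidance can violate monotonicity by almost the largest possible amount, and we give examples establishing the sharpness of our bounds. The closest earlier result, due to Dobzinski (2016), concerns deterministic truthful mechanisms that query one outcome at a time. Appendix A discusses it and other related work.

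## 2 Background

### 2.1 Lagrangian Reward Augmentation

We fix one prompt, since a guarantee for all prompt distributions must cover this case. Let $\mathcal Y$ be the finite set of responses, and let $\pi$ be a reference policy with full support. A *score* is a function $s:\mathcal Y\to\mathbb R$. Write $\langle p,s\rangle=\sum_y p(y)s(y)$ and $\operatorname{osc}s=\max s-\min s$.

A *decoder* is a measurable randomized procedure that takes a score $s$ and returns a response, whose law we denote by $p_s$. Under LARA, its *cost curve* is
$$C(\lambda)=\langle p_{r-\lambda c},\,c\rangle,\qquad \lambda\ge0 .$$
Calibration seeks a multiplier with $C(\lambda)\le\tau$ for a given budget $\tau$.

### 2.2 Value-Guided Decoding

Responses are the leaves of a tree of prefixes. The value of a prefix $u$ is
$$V_s(u)=\mathbb E_\pi[s(Y)\mid Y\text{ extends }u].$$
Controlled decoding (Mudgal et al., 2024), called CD-Q in the LARA experiments, moves from $u$ to a child $v$ with probability proportional to $\pi(v\mid u)e^{wV_s(v)}$, where $w>0$. We take all values to be exact, so none of our negative results is caused by estimation error.

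### 2.3 Reranking

Let $F$ be a random nonempty finite list of distributions on $\mathcal Y$, with finitely many possible realizations. We identify a response with its point mass and a prefix $u$ with $\pi(\cdot\mid u)$. A *selection from $F$* is a law obtained by drawing $F$, choosing one entry by any randomized rule, and sampling from that entry.

Selections form a polytope with support function $g\mapsto\mathbb E\max_{x\in F}\langle x,g\rangle$. By the minimax theorem, the total variation distance from a law $p$ to this polytope is
$$d(p,F)=\max_{g:\mathcal Y\to[0,1]}\Big\{\langle p,g\rangle-\mathbb E\max_{x\in F}\langle x,g\rangle\Big\}.\tag{1}$$

If $d(p,F)\le\delta$, some selection matches the reward and cost of $p$ to within $\delta\operatorname{osc}r$ and $\delta\operatorname{osc}c$. By linear programming duality, the best selection under a cost budget reranks $F$ by $r-\lambda c$ for some $\lambda\ge0$, with suitable tie-breaking. A bound on $d(p_s,F)$ for all $s$ therefore shows that reranking $F$ approximately dominates the decoder's whole reward–cost frontier.

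## 3 Analysis: Monotone Decoders

Section 3.1 specifies how a decoder accesses its score and how we measure failures of monotonicity. Section 3.2 states the two reductions.

### 3.1 Model and Defects

A decoder makes *$Q$ linear queries* if its only access to $s$ consists of at most $Q$ numbers $\langle a,s\rangle$, where each $a\in\mathbb R^{\mathcal Y}$ may depend on earlier answers. Computation and access to $\pi$ are unrestricted. Scoring a complete response and evaluating $V_s(u)$ are both linear queries. So is scoring a prefix as though it were a finished response, as ARGS does (Khanov et al., 2024). Linearity is what allows a query to $r-\lambda c$ to be answered from separate reward and cost models.

A *search decoder* is a special case. At the start, only the root and its value are visible. *Expanding* a visible internal node makes its children and their values visible. The decoder expands nodes adaptively, chooses a visible node, and completes it with $\pi$. Its *frontier* $F_s$ is the random set of visible, unexpanded nodes at the end of a run on $s$. This model contains CD-Q, Best-of-$N$, beam search, particle filters and Monte Carlo tree search driven by $V_s$.

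We use the following *defects*. Both suprema run over all $r$ and all $c$ with $\operatorname{osc}c\le1$:
$$\varepsilon=\sup_{r,c}\ \sup_{0\le\lambda\le\lambda'}\big[C(\lambda')-C(\lambda)\big],\qquad 
\varepsilon_\infty=\sup_{r,c}\ \limsup_{\lambda\to\infty}\big[C(\lambda)-C(0)\big].$$
For a bounded calibration interval, $\varepsilon_\Lambda$ is defined like $\varepsilon$, with the further restrictions $\operatorname{osc}r\le1$ and $\lambda'\le\Lambda$. All three defects lie in $[0,1]$, and $\varepsilon$ is the largest. A decoder is *monotone* if $\varepsilon=0$. The condition $\varepsilon_\infty=0$ says only that an overwhelming penalty is no worse than ignoring safety.

Taking $r=s$ and $c$ proportional to $s-s'$ shows that $\varepsilon$ is the least nonnegative constant with
$$\langle p_s-p_{s'},\,s'-s\rangle\le\varepsilon\operatorname{osc}(s'-s)\qquad\text{for all }s,s'.\tag{2}$$
A decoder that exactly maximizes expected score minus a score-independent penalty is monotone, as one sees by adding the optimality inequalities for $s$ and $s'$. So is any score-independent mixture of such decoders. This covers the Gibbs policy and the reranking of any score-independent list. Our theorems are converses to the last statement.

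### 3.2 Theoretical Results

**Theorem 1 (Reduction to Best-of-$N$).** *Let a decoder make $Q\ge1$ linear queries. Fix an integer $n\ge1$ and put*
$$\kappa=9\left(\frac{Q\log(2n)}{n}\right)^{1/3}.$$
*There is a distribution $\nu$ in the closed convex hull of $\{p_s\}$ such that*
$$p_s(A)\le n\,\nu(A)+\varepsilon_\infty+\kappa\qquad\text{for every score }s\text{ and every }A\subseteq\mathcal Y.\tag{3}$$
*If $L_N$ is a list of $N$ independent samples from $\nu$, then*
$$d(p_s,L_N)\le\varepsilon_\infty+\kappa+e^{-N/n}\qquad\text{for every score }s.\tag{4}$$
*For each $\Lambda>1$, the same statement holds for scores with $\operatorname{osc}s\le1$, with $\varepsilon_\infty$ replaced by $\gamma=(1+\Lambda\varepsilon_\Lambda)/(\Lambda-1)$.*

For $\delta\le1/2$, a list of $N=O\big(Q\delta^{-3}\log(Q/\delta)\log(1/\delta)\big)$ samples thus gives error $\varepsilon_\infty+\delta$. The proposal $\nu$ depends on the decoder and need not be $\pi$, but one proposal serves all rewards, costs and multipliers. The proof is in Appendix B.

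For search decoders, the candidate list can be named explicitly.

**Theorem 2 (Reduction to the decoder's own tree).** *For every search decoder and all scores $s$ and $s_0$,*
$$d(p_s,F_{s_0})\le3\sqrt\varepsilon .$$
*In particular, if the decoder is monotone, then $p_s$ is exactly a selection from $F_{s_0}$.*

The bound does not depend on the horizon, the vocabulary or the number of expansions. With $s_0=0$, it says that a monotone decoder can do no better than to grow its tree with guidance switched off and rerank the frontier afterwards. With $s_0=-s$, it says the same of a tree grown under reversed guidance. The proof is in Appendix C.

## 4 Examples

We use explicit examples to answer two questions:

1. How far from monotone are token-level decoders?
2. Can the error terms in Theorems 1 and 2 be improved?

### 4.1 Failure of Monotonicity under Token-Level Guidance

Three responses suffice for a failure. Under $\pi$, let the first token choose uniformly between a finished response with $(r,c)=(0,1/3)$ and a prefix with two equally likely completions, with $(r,c)=(1,0)$ and $(0,1)$. Write $S(x)=1/(1+e^{-x})$. CD-Q with $w=2$ has
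$$C(\lambda)=\tfrac13S(\lambda/3-1)+S(1-\lambda/3)\,S(-2-2\lambda).$$
Hence $C(0)\approx0.177$, $C(1)\approx0.125$, $C(3)\approx0.167$, and $C(\lambda)\to1/3$. The budget $\tau=0.15$ is met at $\lambda=1$ and violated at the apparently more cautious $\lambda=3$.

On long responses, the failure becomes nearly total, and no redesign within the linear-query model avoids it.

**Corollary 3 (Effective guidance forces a large defect).** *Let $\mathcal Y=\{\pm1\}^T$, and for $z\in\{\pm1\}^T$ let $r_z(y)=\sum_t z_ty_t$. Fix $a\in(0,1)$. Suppose a decoder makes $Q\le e^{a^2T/5}$ linear queries and, on each score $r_z$, returns a response with $r_z(y)\ge aT$ with probability at least $q$. Then $\varepsilon_\infty\ge q-o(1)$ as $T\to\infty$.*

*Proof.* Apply Theorem 1 with $n=\lceil e^{a^2T/4}\rceil$, so that $\kappa=o(1)$. Let $A_z=\{y:r_z(y)\ge aT\}$. By Hoeffding's inequality, the average of $\nu(A_z)$ over $z$ is at most $e^{-a^2T/2}$. Apply (3) to $r_z$ and $A_z$ for a $z$ that minimizes $\nu(A_z)$. ∎

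With uniform $\pi$, CD-Q makes $2T$ queries, and the products $z_ty_t$ are independent with mean $\tanh w$. For $a<\tanh w$ it therefore has $q\to1$, and so $\varepsilon_\infty\to1$. There is then a fixed pair $(r,c)$ whose expected cost is nearly minimal at $\lambda=0$ and nearly maximal at arbitrarily large $\lambda$. The same holds for every decoder with subexponentially many linear queries that performs as well on additive rewards.

### 4.2 Sharpness of the Bounds

The coefficient of $\varepsilon_\infty$ in (4) is optimal. A decoder that runs CD-Q with probability $\alpha$ and otherwise samples from $\pi$ has $\varepsilon\le\alpha$. For every score-independent list of subexponential size, the sets $A_z$ show that one of its output laws is at distance at least $\alpha-o(1)$.

Linear growth of $N$ in $Q$ is also necessary. Exhaustive search over $Q$ responses is monotone, and a list of size $N$ contains one of those responses with probability at most $N/Q$.

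The square root in Theorem 2 and the term of order $1/\Lambda$ in Theorem 1 are both needed as well.

**Proposition 4 (Matching examples).**

*(a) For every integer $J\ge2$, there is a search decoder with $\varepsilon\le2/J^2$ and a score $s$ with $d(p_s,F_0)\ge1/(2J)$.*

*(b) For every $\Lambda>1$ and integer $T\ge1$, there is a decoder with $2T+2$ linear queries and $\varepsilon_\Lambda=0$ such that, for every proposal $\nu$ and every $N$, some score $s:\mathcal Y\to[0,1]$ satisfies*
$$d(p_s,L_N)\ge\frac1{18(1+\Lambda)}-Ne^{-T/8}.$$

The proof is in Appendix D. We do not know whether the exponent $1/3$ in $\kappa$ is optimal.

## 5 Conclusion

We asked which decoders can take an augmented reward as a drop-in score and guarantee that a larger penalty is safer. Among decoders with linear access to the score, any that can is matched by a reranker. The heuristic status of token-level LARA therefore cannot be removed, as far as monotonicity is concerned, by a better search rule over the same value functions unless guided search is given up.

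The results concern guarantees over all rewards and costs, so a particular trained pair may still have a monotone cost curve. They do not cover nonlinear prefix scorers. For example, a soft value function recomputed for each $\lambda$ samples the Gibbs policy exactly. They also leave a simple remedy that treats $r$ and $c$ separately: run guided search at a few fixed multipliers, pool the outputs, and use the calibrated $\lambda$ only to rerank the pool. The pool then does not depend on $\lambda$, so the cost curve is nonincreasing.

## A Related Work

Work on inference-time alignment has mostly analyzed particular decoders. Chittepu et al. (2026) prove monotonicity for the Gibbs policy and do not claim it for token-level methods, so nothing here contradicts their theorems. Rashid et al. (2024) study the mismatch between tokenwise guidance and the sequence-level objective. Botta et al. (2025) separate tokenwise from sequence-level rejection sampling exponentially. Wachi et al. (2026) show that constrained Best-of-$N$ can become unsafe as $N$ grows when the proxy models are imperfect. Our failures occur as $\lambda$ grows, with exact models, and apply to a whole class of algorithms. The quantity $\max_A\{p(A)-n\nu(A)\}$ in (3) is the divergence that governs approximate rejection sampling (Block and Polyanskiy, 2023; Huang et al., 2025). In those works a bound on it is an input, whereas here it follows from monotonicity.

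The closest results come from mechanism design. With $\varepsilon=0$, inequality (2) is weak monotonicity, the two-point case of the condition of Rochet (1987). Dobzinski (2016, Theorem B.2) shows that a deterministic mechanism that is truthful for general valuations and makes $Q$ value queries has menu complexity at most $Q+2$. Theorem 1 is a counterpart for randomized, approximately monotone rules with arbitrary linear queries. Such rules can have infinite menus, and a single query can involve every outcome. Using incentive constraints to force an algorithm to find a hidden optimum is an idea we take from Dobzinski (2011) and Dughmi and Vondrák (2011), who prove inapproximability for submodular auctions. The latter paper also scales valuations up to turn weak monotonicity into optimality over the range, as we do.

Soumalias et al. (2024) obtain a truthful auction for language-model responses by generating candidates independently of the reported rewards and then reweighting them. Truthfulness in expectation for arbitrary rewards implies $\varepsilon=0$ for each bidder when the other reports are fixed. Theorem 1 thus gives a converse to their design: under linear access, a bidder's possible outcomes are approximately selections from a short list independent of that bidder's report.

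Lemma 5 below adapts the argument of Arias-Castro et al. (2013), who sum KL divergences over the possible locations of a signal. The decomposition in Appendix C is a one-sided variant of the atomic decomposition of martingales (see Herz, 1974).

## B Proof of Theorem 1

We first show that few linear queries cannot locate one favored block among many. Monotonicity then prevents the decoder from reaching many disjoint blocks under any scores. A minimax argument turns this into a single proposal.

Given disjoint sets $A_1,\dots,A_n\subseteq\mathcal Y$, possibly empty, write $f_h=\sum_jh_j\mathbf 1_{A_j}$ for $h\in\mathbb R^n$. Let $e_i$ be the $i$th basis vector.

**Lemma 5 (Hidden block).** *Let $Q\le n$, $M>0$ and $G\sim\mathcal N(0,\sigma^2I_n)$. For every random score $s_0$ independent of $G$,*
$$\frac1n\sum_{i=1}^n\mathbb E\,p_{s_0+Mf_{G+e_i}}(A_i)\le\frac{2+Q/\sigma^2}{n}.$$

*Proof.* Condition on $s_0$ and on the decoder's internal randomness. On input $s_0+Mf_h$, the decoder is now a deterministic algorithm making at most $Q$ linear queries to $h$. Orthogonalize each query against the earlier ones, and replace redundant or unused queries by new orthogonal directions. We may thus assume that it makes exactly $Q$ orthonormal queries $b_1,\dots,b_Q$, whose answers determine the output.

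Let $P_0$ and $P_i$ be the laws of the answers when $h=G$ and $h=G+e_i$. Given the first $k-1$ answers, the component of $G$ orthogonal to $b_1,\dots,b_{k-1}$ is still a centered isotropic Gaussian. The $k$th answer therefore has conditional law $\mathcal N(0,\sigma^2)$ under $P_0$ and $\mathcal N(b_k(i),\sigma^2)$ under $P_i$. The chain rule gives
$$\sum_i\mathrm{KL}(P_0\|P_i)=\frac1{2\sigma^2}\,\mathbb E_0\sum_k\sum_ib_k(i)^2=\frac Q{2\sigma^2}.$$

Let $E_i$ be the event that the output lies in $A_i$. The triangle inequality in $L^2$ and the standard bound $\int(\sqrt{dP_0}-\sqrt{dP_i})^2\le\mathrm{KL}(P_0\|P_i)$ give
$$P_i(E_i)\le2P_0(E_i)+2\,\mathrm{KL}(P_0\|P_i).$$
The events $E_i$ are disjoint, so summing over $i$ proves the lemma. ∎

**Lemma 6 (Disjoint targets).** *For all scores $s_1,\dots,s_n$ and all disjoint $A_1,\dots,A_n$,*
$$\frac1n\sum_ip_{s_i}(A_i)\le\varepsilon_\infty+\kappa .$$
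*If $\operatorname{osc}s_i\le1$ for all $i$, the average is also at most $\gamma+\kappa$.*

*Proof.* **Parameters.** Put $t=\kappa/9$. We may assume $t<1/9$, since otherwise the claim is trivial. From $Q\log(2n)=t^3n$ we get $Q\le n$ and $3/n\le t$. Let $G\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma=t/(2\sqrt{\log(2n)})$. The bound in Lemma 5 is then $4t+2/n$. Standard Gaussian estimates give
$$\mathbb E\|G\|_\infty\le t,\qquad \mathbb P(\|G\|_\infty>t)\le\frac1{2n}.$$

**Large penalties.** Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^{\mathcal Y}$. For $\theta>0$, set
$$\zeta=f_G+\theta\xi,\qquad\omega=\operatorname{osc}\zeta,\qquad\phi_i=\mathbf 1_{A_i}+\zeta .$$
Fix the noise, and apply the definition of $\varepsilon_\infty$ to $r=s_i$ and $c=-\phi_i/(1+\omega)$. This gives
$$\limsup_{M\to\infty}\,\langle p_{s_i}-p_{s_i+M\phi_i},\,\phi_i\rangle\le\varepsilon_\infty(1+\omega).$$
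Any two expectations of $\zeta$ differ by at most $\omega$, and $\varepsilon_\infty\le1$. Hence
$$p_{s_i}(A_i)\le\liminf_{M\to\infty}p_{s_i+M\phi_i}(A_i)+\varepsilon_\infty+2\omega.\tag{5}$$

As $M\to\infty$, the total variation distance between the Gaussian vectors $s_i+M\theta\xi$ and $M\theta\xi$ tends to zero. Therefore
$$\mathbb E\,p_{s_i+M\phi_i}(A_i)=\mathbb E\,p_{M\theta\xi+Mf_{G+e_i}}(A_i)+o(1).$$
Average (5) over $i$ and over the noise. Apply Fatou's lemma along integer $M$, and then Lemma 5 with $s_0=M\theta\xi$. Since $\mathbb E\omega\le2t+\theta\,\mathbb E\operatorname{osc}\xi$, letting $\theta\to0$ yields
$$\frac1n\sum_ip_{s_i}(A_i)\le\Big(4t+\frac2n\Big)+\varepsilon_\infty+4t\le\varepsilon_\infty+9t .$$

**Bounded penalties.** We may assume $\gamma\le1$. Suppose $s$ and $f$ have oscillation at most $1$. Take $r=s$ and $c=(s-(\Lambda-1)f)/\Lambda$, so that $\operatorname{osc}c\le1$ and $r-\Lambda c=(\Lambda-1)f$. Rearranging $C(\Lambda)-C(0)\le\varepsilon_\Lambda$ gives
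$$\langle p_s-p_{(\Lambda-1)f},\,f\rangle\le\frac{\Lambda\varepsilon_\Lambda+\operatorname{osc}s}{\Lambda-1}\le\gamma .$$
On the event $\|G\|_\infty\le t$, this applies to $s=s_i$ and $f=f_{G+e_i}/(1+2t)$, and gives
$$p_{s_i}(A_i)\le p_{(\Lambda-1)f}(A_i)+\gamma(1+2t)+2t .$$
Off this event we use $p_{s_i}(A_i)\le1$. By Lemma 5 with $s_0=0$, the average is at most
$$\Big(4t+\frac2n\Big)+\gamma+4t+\frac1{2n}\le\gamma+9t.\qquad∎$$

*Proof of Theorem 1.* **A proposal for each prior.** Define
$$\Delta(p,\nu)=\sum_y\big(p(y)-n\nu(y)\big)_+=\max_A\{p(A)-n\nu(A)\}.$$
Let $\mu$ be a finitely supported distribution on scores. Put $\nu_\mu=\mathbb E_{s\sim\mu}p_s$ and $B(s)=\{y:p_s(y)>n\nu_\mu(y)\}$. Draw $s_1,\dots,s_n$ independently from $\mu$, and form the disjoint sets
$$A_i=B(s_i)\setminus\bigcup_{j\ne i}B(s_j).$$
For $j\ne i$, independence gives $\mathbb E\,p_{s_i}(B(s_j))=\mathbb E\,\nu_\mu(B(s_j))$. By the union bound,
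$$\mathbb E\,p_{s_i}(A_i)\ge\mathbb E_\mu\big[p_s(B(s))-(n-1)\nu_\mu(B(s))\big]\ge\mathbb E_\mu\Delta(p_s,\nu_\mu).$$
Lemma 6 now implies $\mathbb E_\mu\Delta(p_s,\nu_\mu)\le\varepsilon_\infty+\kappa$.

**One proposal for all scores.** The closed convex hull $\mathcal H$ of $\{p_s\}$ is compact. The function $(\nu,\mu)\mapsto\mathbb E_\mu\Delta(p_s,\nu)$ is continuous and convex in $\nu\in\mathcal H$, and affine in $\mu$. Under these hypotheses, the minimax theorem of Fan (1953) gives
$$\min_{\nu\in\mathcal H}\sup_s\Delta(p_s,\nu)=\sup_\mu\min_{\nu\in\mathcal H}\mathbb E_\mu\Delta(p_s,\nu)\le\varepsilon_\infty+\kappa .$$
This is (3).

**Passing to a list.** The function $x\mapsto1-e^{-Nx}$ is increasing and concave, so
$$\mathbb P(L_N\cap A\ne\emptyset)\ge1-e^{-N\nu(A)}\ge(1-e^{-N/n})\min\{1,n\nu(A)\}.$$
Together with (3) and $p_s(A)\le1$, this gives
$$p_s(A)\le\mathbb P(L_N\cap A\ne\emptyset)+e^{-N/n}+\varepsilon_\infty+\kappa .$$
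For $g:\mathcal Y\to[0,1]$, take $A=\{g>x\}$ and integrate over $x\in[0,1]$. By (1), this proves (4).

For the bounded version, restrict to scores of oscillation at most $1$ throughout and use the second part of Lemma 6. ∎

## C Proof of Theorem 2

An *antichain* is a set of nodes none of which is a proper prefix of another. Say that $f:\mathcal Y\to\mathbb R$ is *hidden below* an antichain $B$ of internal nodes if $f$ vanishes on leaves not below $B$ and $V_f(b)=0$ for every $b\in B$. Such an $f$ has mean zero under $\pi$, so $\max f\ge0$.

**Lemma 7 (Hidden perturbations).** *Let $f$ be hidden below $B$. Let $q_B$ be the probability that the run on $s_0$ expands a node of $B$. Then, for every score $s$,*
$$\langle p_s,f\rangle\le q_B\max f+\varepsilon\operatorname{osc}f .$$

*Proof.* We have $V_f(u)=0$ unless $u$ is a strict descendant of a node of $B$. Runs on $s_0$ and $s_0+Mf$ with the same internal randomness therefore agree until a node of $B$ is expanded. If that never happens, the chosen node $u$ has $V_f(u)=0$. Hence $\langle p_{s_0+Mf},f\rangle\le q_B\max f$ for all $M>0$. Apply (2) with $s'=s_0+Mf$, divide by $M$, and let $M\to\infty$. ∎

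*Proof of Theorem 2.* Fix $g:\mathcal Y\to[0,1]$. Write $V=V_g$, let $v_0$ be the value of the root, and set $W=\max_{u\in F_{s_0}}V(u)$. Each visible value is an average of frontier values. So $W$ is also the largest value of $V$ among the nodes visible in the run on $s_0$, and $W\ge v_0$. By (1), it suffices to prove
$$\langle p_s,g\rangle\le\mathbb EW+3\sqrt\varepsilon .$$
We do so by writing $g-v_0$ as a sum of hidden functions with small maxima.

**A family of martingales.** For an internal node $u$, let $m(u)$ be the largest value of $V$ among the children of $u$ and the children of its ancestors. Then $V(u)\le m(u)\le1$, and $m$ is nondecreasing along every path from the root. For a child $v$ of $u$, define
$$\rho(v)=\frac{m(u)-V(v)}{m(u)-V(u)} .$$
If the denominator is zero, then all children of $u$ have value $m(u)$, and we set $\rho(v)=1$. In either case $\rho(v)\ge0$ and $\sum_v\pi(v\mid u)\rho(v)=1$.

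For $\eta\in[v_0,1]$, let $Z_\eta$ equal $1$ at the root, and for a child $v$ of $u$ put
$$Z_\eta(v)=\begin{cases}Z_\eta(u)\rho(v)&\text{if }m(u)>\eta,\\ Z_\eta(u)&\text{otherwise.}\end{cases}$$
Each $Z_\eta$ is a nonnegative martingale under $\pi$.

**An integral identity.** We claim that, at every node $u$,
$$\int_{v_0}^1Z_\eta(u)\,d\eta=1-V(u).\tag{6}$$
This holds at the root. Suppose it holds at $u$, and let $v$ be a child of $u$. For $\eta\ge m(u)$, we have $Z_\eta(u)=Z_\eta(v)=1$, because $m$ is nondecreasing along paths. It follows that $\int_{v_0}^{m(u)}Z_\eta(u)\,d\eta=m(u)-V(u)$, and hence
$$\int_{v_0}^1Z_\eta(v)\,d\eta=\rho(v)\big(m(u)-V(u)\big)+1-m(u)=1-V(v).$$
This proves (6).

**Decomposition into hidden functions.** Fix an integer $J\ge1$. Put $\ell=(1-v_0)/J$ and $\eta_j=v_0+j\ell$. For $0\le j<J$, define
$$f_j(y)=\int_{\eta_j}^{\eta_{j+1}}\big(1-Z_\eta(y)\big)\,d\eta .$$
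Applying (6) at the leaves gives $g=v_0+\sum_jf_j$. Nonnegativity of $Z_\eta$ and (6) also give $\ell-1\le f_j\le\ell$. Thus $\max f_j\le\ell$ and $\operatorname{osc}f_j\le1$.

Let $B_j$ be the antichain of internal nodes at which $m$ first exceeds $\eta_j$ along a path. For $\eta\ge\eta_j$, the martingale $Z_\eta$ equals $1$ at every node of $B_j$ and at every leaf not below $B_j$. Therefore $f_j$ is hidden below $B_j$.

**Summing the levels.** If a node $b\in B_j$ is expanded, then so are all its ancestors, and $W\ge m(b)>\eta_j$. Hence $q_{B_j}\le\mathbb P(W>\eta_j)$. Lemma 7 gives
$$\langle p_s,g\rangle\le v_0+\ell\sum_{j=0}^{J-1}\mathbb P(W>\eta_j)+J\varepsilon\le\mathbb EW+\frac1J+J\varepsilon ,$$
where the last step uses $\ell\sum_j\mathbf 1\{W>\eta_j\}\le W-v_0+\ell$.

If $\varepsilon=0$, let $J\to\infty$. Otherwise take $J=\lceil\varepsilon^{-1/2}\rceil$, which gives an error of at most $2\sqrt\varepsilon+\varepsilon\le3\sqrt\varepsilon$. ∎

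## D Proof of Proposition 4

**Part (a): construction.** Take a path $u_0,\dots,u_J$, where $u_0$ is the root and $u_J$ is a leaf. Under $\pi$, each $u_k$ with $k<J$ moves to $u_{k+1}$ with probability $1-1/J$, and otherwise to a leaf of its own.

Let $D^*$ draw $k$ uniformly from $\{0,\dots,J-1\}$ and complete whichever of $u_k,u_{k+1}$ has the larger value, with ties going to $u_k$. It reranks a score-independent list, so it is monotone.

Let $D$ draw $k$ in the same way and expand $u_0,\dots,u_{k-1}$. If $V_s(u_0)=\dots=V_s(u_k)$, it completes $u_k$. Otherwise it expands $u_k$ and acts as $D^*$ does.

**Part (a): defect and distance.** The two decoders differ only when $V_s(u_0)=\dots=V_s(u_k)<V_s(u_{k+1})$, which holds for at most one $k$. The laws $\pi(\cdot\mid u_k)$ and $\pi(\cdot\mid u_{k+1})$ are at total variation distance $1/J$. The output laws of $D$ and $D^*$ are therefore within $1/J^2$ on every score, so $D$ has $\varepsilon\le2/J^2$.

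Take $s=g=\mathbf 1_{\{u_J\}}$. The values $V_g(u_k)=(1-1/J)^{J-k}$ are strictly increasing, so $D$ completes $u_{k+1}$ when $k\ge1$ and $u_0$ when $k=0$. In the run on the zero score, the best frontier node for $g$ is $u_k$. By (1),
$$d(p_s,F_0)\ge\frac1J\sum_{k=1}^{J-1}\big(V_g(u_{k+1})-V_g(u_k)\big)=\frac{1-(1-1/J)^{J-1}}{J}\ge\frac1{2J}.$$

**Part (b): construction.** A greedy packing and Hoeffding's inequality give a set $\mathcal Z\subseteq\{\pm1\}^T$ with $|\mathcal Z|\ge e^{T/8}$ and pairwise Hamming distances at least $T/4$. Let $\mathcal Y$ consist of the $2T$ pairs $(t,b)\in\{1,\dots,T\}\times\{\pm1\}$, a response $y_0$, and a response $y_z$ for each $z\in\mathcal Z$.

For $v\in[-1,1]^T$, let $h_v$ be the distribution with $h_v(t,b)=(1+bv_t)/(2T)$. Put
$$H(v)=\langle h_v,s\rangle-\frac{\|v\|_2^2}{4T},\qquad H^*=\max_vH(v),\qquad\alpha=\frac1{18(1+\Lambda)} .$$
The allowed pairs $(v,y)$ are $(v,y_0)$ for any $v$, and $(z,y_z)$ for $z\in\mathcal Z$. The decoder aims to choose an allowed pair maximizing $(1-\alpha)H(v)+\alpha s(y)$, and then samples from $(1-\alpha)h_v+\alpha\delta_y$.

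**Part (b): queries and monotonicity.** The function $H$ is determined by $2T$ queries. For distinct $z,z'\in\mathcal Z$ at Hamming distance $k$,
$$\frac{H(z)+H(z')}2=H\Big(\frac{z+z'}2\Big)-\frac k{4T}\le H^*-\frac1{16}.$$
So at most one $z\in\mathcal Z$ has $H(z)>H^*-1/16$. The decoder queries $s(y_0)$, and also $s(y_z)$ for this $z$ if it exists. It then takes the better of $(z,y_z)$ and the best pair $(v,y_0)$. This uses at most $2T+2$ queries.

If $\operatorname{osc}s\le1+\Lambda$, no other element of $\mathcal Z$ can be optimal, because $\alpha(1+\Lambda)=1/18<(1-\alpha)/16$. On such scores the decoder exactly maximizes expected score minus a score-independent penalty. Every score in the definition of $\varepsilon_\Lambda$ has oscillation at most $1+\Lambda$, so $\varepsilon_\Lambda=0$.

**Part (b): distance.** Given $\nu$, choose $z\in\mathcal Z$ with $\nu(y_z)\le e^{-T/8}$. Let $s$ be the indicator of $\{(t,z_t):1\le t\le T\}\cup\{y_z\}$. Then $H(v)=3/4-\|v-z\|_2^2/(4T)$, so the decoder chooses $(z,y_z)$, and $p_s(y_z)=\alpha$. Taking $g=\mathbf 1_{\{y_z\}}$ in (1) gives $d(p_s,L_N)\ge\alpha-Ne^{-T/8}$. ∎
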